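# Matroids, Attributes, and Fairness: A Doubly Exponential Query Lower Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

Chierichetti, Kumar, Lattanzi, and Vassilvitskii showed how to find a largest balanced independent set of a matroid by guessing how often each color occurs. When balance is required in each of $d$ binary attributes, this method takes time doubly exponential in $d$. We show that for matroids given by an independence oracle this cost is unavoidable, even if both optimality and balance are relaxed.

Fix any nontrivial rational balance requirement, and allow every attribute an additive violation $V$, where $1\le V\le c\sqrt d$ for a small constant $c$. Then even a $2^{-cd/V^2}$-approximation needs $2^{V^2 2^{cd/V^2}}$ queries. Known algorithms show that the doubly exponential growth is tight for constant $V$, and that the range of $V$ is tight up to a constant factor. For a class that contains our hard instances and all paving matroids, we also match the second exponent of the query bound up to an $O(\log^2 d)$ factor.

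## 1 Introduction

A selection that is meant to be fair usually has to be fair in several respects at once. A committee may need balance in gender, seniority, and region, and it must also obey structural constraints. Matroids express many such constraints.

Chierichetti et al. [2019] introduced optimization subject to matroid and balance constraints. Their motivating example asks for balance along several dimensions, although their formal model gives each element a single color. For one matroid and constantly many colors, they find the optimum by guessing the count of each color and running matroid intersection. For two matroids and two colors, they find a solution of size at least $(2/3)\mathrm{OPT}-3$.

Their first algorithm extends to $d$ binary attributes if each of the $2^d$ combinations is treated as a color. On $n$ elements it then runs in time $n^{O(2^d)}$. A theorem of Eisenbrand et al. [2024] improves this to $2^{2^{O(d)}}n^{O(1)}$, which is still doubly exponential.

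There are two standard ways to seek a faster algorithm. One is to accept an approximately optimal solution. The other is to let each attribute miss its quota by a few elements. The second is especially tempting, because the usual oracle lower bounds rely on paving matroids and disappear once a violation of one element is allowed.

**Our contributions.** We show that the two relaxations together do not remove the doubly exponential cost until the violation approaches $\sqrt d$.

Fix a rational $\alpha\in(0,1/2]$, and require both values of every attribute to have a share of at least $\alpha$. This covers perfect balance, and also rules as mild as "no value exceeds 99%". For $1\le V\le c\sqrt d$, where $c>0$ depends on $\alpha$, we construct instances with a single matroid on $n=V^2 2^{\Theta(d/V^2)}$ elements with two properties (Theorem 9).

- There is a balanced independent set with at least $6n/7$ elements.
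- Finding any independent set with more than $d$ elements and violation at most $V$ takes $2^{\Omega(n)}$ independence queries, even with randomization.

Thus a constant-factor approximation with constant violation needs $2^{2^{\Omega(d)}}$ queries. With violation $d^{1/2-\epsilon}$ it needs $2^{2^{\Omega(d^{2\epsilon})}}$ queries (Corollary 10). These bounds carry over to two matroids, since the second can be free.

We then examine how much room is left. For constant $V$, the bound matches the exact algorithm above up to the constant in the second exponent. When $V$ is a sufficiently large multiple of $\sqrt d$, polynomial time suffices (Lemma 11).

Between these extremes, we give an algorithm making $n^{2^{O(d\log^2 d/V^2)}}$ queries for the class of matroids used in our construction, which includes all paving matroids (Theorem 12). This result bounds queries only, and we do not prove it for general matroids.

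**Related work.** With a single attribute, little approximation loss remains. Balasubramanian et al. [2026] round a fractional common independent set of two matroids while losing $O(\log n)$ elements per color. Meeting color counts exactly in two matroids is hard in the oracle model [Hörsch et al., 2024].

The closest lower bounds are due to Doron-Arad et al. [2024a,b]. They hide a basis with a prescribed weight, or with prescribed marginals on a grid, in a paving matroid. The method goes back to Lovász [1980] and Jensen and Korte [1982], and our warmup is a direct adaptation of it. These constructions yield neither inapproximability nor hardness under violation for our problem: deleting one element from any rejected candidate makes it independent.

Additive violation has been studied through discrepancy. For $d$ counting constraints on a matroid basis, violation $O(d)$ follows from Király et al. [2012], and $O(\sqrt d)$ from Bansal and Nagarajan [2016]. Charikar et al. [2011] show that distinguishing discrepancy zero from $\Omega(\sqrt d)$ is NP-hard. Hardness of that kind needs no matroid and cannot be doubly exponential. Indeed, for linear matroids with a given representation, our problem is solvable exactly in randomized time $d^{O(d^2)}n^{O(1)}$ (Lemma 11).

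We use several known tools. Our matroids are the elementary split matroids of Bérczi et al. [2023], with free elements added. Balcan and Harvey [2018] earlier used expansion to build matroids in which many prescribed sets have low rank. The use of Hadamard matrices is standard in discrepancy [Spencer, 1985, Charikar et al., 2011]. The new ingredient is a system of few attributes whose nearly balanced sets, apart from tiny ones, fall into doubly exponentially many well-separated clusters.

## 2 Preliminaries

Let $M$ be a matroid on a ground set $E$ of size $n$. An algorithm accesses $M$ by asking whether a set is independent. Query bounds refer to the worst case, and randomized algorithms must succeed with probability at least $2/3$.

Every element is RED or BLUE in each of $d$ attributes. The attributes are given explicitly, and $R_i\subseteq E$ denotes the elements that are RED in attribute $i$.

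**Definition 1** (Balance with violation)**.** *Let $0<\alpha\le 1/2$ and $V\ge0$. A set $S\subseteq E$ is* $V$-balanced *if for every $i\in[d]$,*
$$\alpha|S|-V\;\le\;|S\cap R_i|\;\le\;(1-\alpha)|S|+V.$$
*It is* balanced *if this holds with $V=0$.*

We write OPT for the largest size of a balanced independent set. With two colors, the $(\alpha,\beta)$-balance of Chierichetti et al. [2019] says that both colors have a share of at least $\max\{\alpha,1-\beta\}$. Definition 1 therefore covers every pair $\alpha\le1/2\le\beta$ except the vacuous pair $(0,1)$.

For a matrix or row vector $A$ whose columns are indexed by elements, $A(S)$ denotes the sum of the columns in $S$.

The following construction is that of Bérczi et al. [2023], with free elements added. We include the short proof.

**Lemma 2.** *Let $U\subseteq E$, let $\mathcal Z$ be a family of subsets of $U$, and let $k$ and $r_Z$, for $Z\in\mathcal Z$, be nonnegative integers such that*
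$$|Z\cap Z'|\le r_Z+r_{Z'}-k\qquad\text{for all distinct }Z,Z'\in\mathcal Z.\tag{1}$$
*Call $S\subseteq E$ independent if $|S\cap U|\le k$ and $|S\cap Z|\le r_Z$ for all $Z\in\mathcal Z$. Then:*

*(a) if $|S\cap U|\le k$ and $|S\cap Z|=r_Z$ for some $Z\in\mathcal Z$, then $S$ is independent;*

*(b) the independent sets form a matroid.*

*Proof.* For (a), every $Z'\ne Z$ satisfies
$$|S\cap Z|+|S\cap Z'|\le|S\cap U|+|Z\cap Z'|\le r_Z+r_{Z'}.$$

For (b), the elements outside $U$ are unconstrained, so we may assume $E=U$. Only the exchange property needs proof. Let $I,I'$ be independent with $|I|<|I'|$. If $|I\cap Z|<r_Z$ for all $Z$, then any element of $I'\setminus I$ can be added to $I$.

Otherwise $|I\cap Z|=r_Z$ for some $Z$. Then $|I'\setminus Z|>|I\setminus Z|$, so there is an $f\in I'\setminus(I\cup Z)$. The set $I+f$ is independent by (a). □

For brevity we call these matroids *split*. Every paving matroid of rank $k\ge1$ is split: take $U=E$, and let $\mathcal Z$ consist of its hyperplanes, with $r_Z=k-1$.

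For a split matroid $M$ and $J\in\mathcal Z$, let $M_J$ be the split matroid obtained by removing $J$ from $\mathcal Z$. The removed constraint is hard to locate.

**Lemma 3.** *Let $\mathcal J\subseteq\mathcal Z$ with $|\mathcal J|\ge6$. Suppose that for every $J\in\mathcal J$, an algorithm with oracle access to $M_J$ outputs, with probability at least $2/3$, a set that is independent in $M_J$ and dependent in $M$. Then it makes at least $|\mathcal J|/2$ queries.*

*Proof.* Suppose it makes at most $T$ queries, and regard its output as one more query. A set is answered differently by $M$ and $M_J$ only if the constraint of $J$ is the sole constraint it violates. So each set distinguishes $M$ from at most one $M_J$.

Fix the random bits. A successful run on $M_J$ contains a distinguishing query. The first such query is among the first $T+1$ queries of the run on $M$. Hence the algorithm succeeds for at most $T+1$ choices of $J$. Averaging over the random bits gives $T+1\ge(2/3)|\mathcal J|$, and so $T\ge|\mathcal J|/2$. □

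## 3 Warmup: Exact optimum

We begin with algorithms that must return an optimum with no violation. Here the construction of Doron-Arad et al. [2024a] suffices, with vectors in place of numerical weights.

**Lemma 4.** *For $\alpha=1/2$ and $d\ge3$, finding a largest balanced independent set requires at least $2^{2^{d-1}-d-1}$ queries.*

*Proof.* Let $U=E=\{\text{RED},\text{BLUE}\}^d$ and $k=2^{d-1}$. Let $\mathcal Z$ consist of all balanced $k$-sets, with $r_Z=k-1$. Distinct elements have distinct attribute vectors, so two members of $\mathcal Z$ cannot differ by a single exchange. Thus $|Z\cap Z'|\le k-2$, which is (1).

In $M_J$ the unique optimum is $J$, and $J$ is dependent in $M$. Every union of $k/2$ antipodal pairs is balanced, so $|\mathcal Z|\ge\binom{k}{k/2}\ge2^{k-d}$. Now apply Lemma 3 with $\mathcal J=\mathcal Z$. □

This instance has two weaknesses. A single exchange turns any rejected candidate into a $1$-balanced basis. Also, deleting an antipodal pair from a union of such pairs gives a balanced independent set of size $\mathrm{OPT}-2$. The next section removes both.

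## 4 Approximation with additive violation

We first build a matrix $A$ with entries in $\{-1,0,1\}$ and study the sets $S$ with $\|A(S)\|_\infty\le W$, which we call *near-solutions*. The construction has three steps.

1. One block of rows forces the near-solutions, restricted to a set $U$, into small clusters that are far apart. A single constraint of a split matroid can then exclude a whole cluster.
2. A second block forces every near-solution either to be tiny or to use almost the full capacity $k$ of $U$. This prevents escape by moving to a smaller set.
3. We convert the rows of $A$ into attributes.

Throughout, $W\ge1$ and $b\ge25$ are integers. We set
$$\eta=W^2,\qquad N=\eta2^b,$$
and let $h$ be the power of two with $2^{13}\eta\le h<2^{14}\eta$. Let $H$ be an $h\times h$ Hadamard matrix whose first row is all ones. Its entries are $\pm1$, and $\|Hy\|_2^2=h\|y\|_2^2$ for all $y$.

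**Lemma 5.** *Let $y\in\mathbb Z^h$.*

*(a) If $\|Hy\|_\infty\le W$, then $\|y\|_1\le\eta$.*

*(b) If $|(Hy)_j|\le W$ for all $j\ge2$, then $\|y-t\mathbf 1\|_1\le2\eta$ for some integer $t$.*

*Proof.* Integer vectors satisfy $\|y\|_1\le\|y\|_2^2$. In (a) we have $\|y\|_2^2=\|Hy\|_2^2/h\le\eta$.

For (b), let $\bar y$ be the mean entry of $y$. The vector $H(y-\bar y\mathbf 1)$ has first entry zero and agrees with $Hy$ elsewhere. Hence $\|y-\bar y\mathbf 1\|_2^2\le\eta$.

Let $t$ be an integer nearest to $\bar y$. Every entry satisfies $|y_j-\bar y|\ge|t-\bar y|$, so $h(t-\bar y)^2\le\eta$. Therefore
$$\|y-t\mathbf 1\|_2^2=\|y-\bar y\mathbf 1\|_2^2+h(t-\bar y)^2\le2\eta.\qquad\square$$

We now build the clusters.

**Lemma 6.** *Let $|U|=N$. There are a matrix $G\in\{-1,1\}^{bh\times U}$, an integer $k$, and a family $\mathcal J$ of at least $2^{N/2}$ subsets of $U$, each of size $k$, such that:*

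*(a) if $X,X'\subseteq U$ satisfy $\|G(X)\|_\infty\le W$ and $\|G(X')\|_\infty\le W$, then $|X\triangle X'|<6\eta$ or $|X\triangle X'|>30\eta$;*

*(b) $G(J)=0$ for all $J\in\mathcal J$, and $|J\triangle J'|>30\eta$ for distinct $J,J'\in\mathcal J$.*

*Proof.* Choose maps $w_1,\dots,w_b:U\to[h]$ independently and uniformly at random. Fix $D\subseteq U$ of size $t\in[6\eta,30\eta]$, and reveal the values of $w_i$ on $D$ one at a time. Whatever the earlier values are, the next repeats one of them with probability at most $t/h$. If $|w_i(D)|\le3t/4$, there are at least $t/4$ repeats. Hence
$$\Pr\big[|w_i(D)|\le3t/4\big]\le2^t(t/h)^{t/4}=(16t/h)^{t/4}\le2^{-t},$$
since $16t/h\le480/8192<1/16$.

There are at most $(eN/t)^t\le2^{(b-1)t}$ sets of size $t$. The probability that some $D$ has $|w_i(D)|\le 3|D|/4$ for all $b$ maps is thus at most $\sum_{t\ge6}2^{-t}<1$. Fix maps for which this does not happen.

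If $u$ values are taken exactly once by $w_i$ on $D$, then $|w_i(D)|\le u+(t-u)/2$. So $|w_i(D)|>3t/4$ implies $u>t/2$. We have obtained the following property.

(∗) For every $D\subseteq U$ with $6\eta\le|D|\le30\eta$, some $w_i$ takes more than $3\eta$ values exactly once on $D$.

We next define $G$. The *histogram* of $X\subseteq U$ under $w_i$ is the vector $(|X\cap w_i^{-1}(j)|)_{j\in[h]}$. The number of possible histograms is at most
$$\binom{N+h}{h}\le\big(e(N/h+1)\big)^h\le2^{bh}.$$
So there is a family $\mathcal X$ of at least $2^{N-b^2h}$ sets that share all $b$ histograms. Fix $X_0\in\mathcal X$, and let $\sigma(e)=-1$ for $e\in X_0$ and $\sigma(e)=1$ otherwise.

The matrix $G$ consists of $b$ blocks of $h$ rows. In block $i$, the column of $e$ is $\sigma(e)$ times column $w_i(e)$ of $H$. Equivalently, block $i$ of $G(X)$ is $Hy_i(X)$, where
$$y_i(X)_j=\sum_{e\in X:\,w_i(e)=j}\sigma(e).$$

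For (a), Lemma 5(a) gives $\|y_i(X)-y_i(X')\|_1\le2\eta$ for every $i$. Each value taken exactly once by $w_i$ on $X\triangle X'$ contributes $1$ to this norm. By (∗), the size of $X\triangle X'$ cannot lie in $[6\eta,30\eta]$.

For (b), let $X\in\mathcal X$. The vector $y_i(X\triangle X_0)$ is the histogram of $X$ minus that of $X_0$, which is zero. So $G(X\triangle X_0)=0$.

Among the sets $X\triangle X_0$, keep those of the most common size $k$. This loses a factor of at most $N+1\le2^{2b\eta}$. Then greedily select a subfamily $\mathcal J$ with pairwise distances at least $6\eta$, where distance is the size of the symmetric difference. This loses a further factor of at most
$$\sum_{j<6\eta}\binom Nj\le\left(\frac{eN}{6\eta}\right)^{6\eta}\le2^{6b\eta}.$$
Since $b\ge25$,
$$\log_2|\mathcal J|\ge N-\eta(2^{14}b^2+8b)\ge N/2.$$
By (a), the distances within $\mathcal J$ exceed $30\eta$. □

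For the second step, let $L=b-12$ and add disjoint *levels* $P_0,\dots,P_L$ of new elements. Their sizes are $|P_0|=h$ and $|P_i|=h2^{i-1}$ for $i\ge1$. Each level after the first is as large as all earlier levels together, and $N\le|P_L|<2N$. Divide every level into $h$ equal parts, numbered $1,\dots,h$.

Also add a set $F$ of $|P_L|-k$ new elements. Write $P=P_0\cup\dots\cup P_L$ and $E_0=U\cup F\cup P$. The matrix $A$ has columns indexed by $E_0$ and the following rows, in which unspecified entries are zero.

- The rows of $G$.
- For each level $P_i$ and each $j\in\{2,\dots,h\}$, a row with entry $H_{jj'}$ on part $j'$ of $P_i$, for all $j'\in[h]$.
- For each $i\in[L]$, a row with $+1$ on $P_i$ and $-1$ on $P_0\cup\dots\cup P_{i-1}$.
- A row with $+1$ on $U\cup F$ and $-1$ on $P_L$.

The number of rows is $m=(b+L+1)h\le2bh$.

For $J\in\mathcal J$, put $\hat J=J\cup F\cup P$. Then $A(\hat J)=0$, and all the sets $\hat J$ have the same size $s=3|P_L|$. Moreover, the number of $+1$ entries that a row has on $\hat J$ does not depend on $J$. It is $k/2$ for a row of $G$, and every other row is constant on $U$.

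**Lemma 7.** *If $S\subseteq E_0$ and $\|A(S)\|_\infty\le W$, then $|S|\le2b\eta$ or $|S\cap U|\ge k-3\eta$.*

*Proof.* Let $z_i=|S\cap P_i|$. Apply Lemma 5(b) to the counts of $S$ in the parts of $P_i$. This gives integers $t_i$ with $|z_i-ht_i|\le2\eta$. Since $0\le z_0\le h$ and $2\eta<h$, we have $t_0\in\{0,1\}$.

The rows of the third kind give $|z_1-z_0|\le W$. Subtracting consecutive such rows gives $|z_{i+1}-2z_i|\le2W$ for $1\le i<L$. Hence both $h|t_1-t_0|$ and $h|t_{i+1}-2t_i|$ are at most $2W+6\eta<h$. By integrality, $t_i=2^{i-1}t_0$ for all $i\ge1$.

If $t_0=0$, then every $z_i$ is at most $2\eta$, and the last row gives $|S\cap(U\cup F)|\le3\eta$. Thus $|S|\le(2L+5)\eta\le2b\eta$.

If $t_0=1$, then $z_L\ge|P_L|-2\eta$, and the last row gives $|S\cap(U\cup F)|\ge|P_L|-3\eta$. Subtracting $|F|$ gives $|S\cap U|\ge k-3\eta$. □

For the third step, let $\alpha=p/q\le1/2$ with $p,q$ positive integers. Add disjoint sets $B_1,\dots,B_{q-1}$ of $s$ new elements each. Let $B$ be their union, and let $E=E_0\cup B$.

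**Lemma 8.** *There are $(q+1)(2m+q-1)$ attributes on $E$ such that:*

*(a) $\hat J\cup B$ is balanced for every $J\in\mathcal J$;*

*(b) every $V$-balanced $S\subseteq E$ satisfies $\|A(S\cap E_0)\|_\infty\le qV$ and $|S|\le q|S\cap E_0|+q^2V$.*

*Proof.* We first show how $q+1$ attributes enforce one inequality. Suppose that $a\in\{-1,0,1\}^E$ and a labeling $\lambda:E\to\mathbb Z_q$ satisfy two conditions.

- Elements with $a(e)=1$ have label $0$, and elements with $a(e)=-1$ have label $1$.
- Every set $T=\hat J\cup B$ has $a(T)=0$ and contains exactly $s$ elements of each label.

For $j\in\mathbb Z_q$, create an attribute with RED set
$$R^{(j)}=\{e:\ (j-\lambda(e))\bmod q\in\{0,\dots,p-1\}\}.$$
Elements with label $0$ lie in $R^{(0)}$, and those with label $1$ do not. So $\mathbf 1_{R^{(0)}}-a$ is the indicator vector of a set $R'$. We take $R'$ as the RED set of one more attribute.

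Each $T=\hat J\cup B$ meets each of these $q+1$ sets in exactly $ps=\alpha|T|$ elements. It is therefore balanced in these attributes.

Now let $S$ be $V$-balanced. Every element lies in exactly $p$ of the sets $R^{(j)}$, so $\sum_j|S\cap R^{(j)}|=q\alpha|S|$. Each term is at least $\alpha|S|-V$, so $|S\cap R^{(0)}|\le\alpha|S|+(q-1)V$. It follows that
$$a(S)=|S\cap R^{(0)}|-|S\cap R'|\le qV.$$

We apply this construction $2m+q-1$ times. First let $a$ be a row of $A$ or of $-A$, extended by zero on $B$. Let $u$ be its number of $+1$ entries on $\hat J$. Since $A(\hat J)=0$, this number is the same for a row and its negation, and we saw that it does not depend on $J$.

In $E_0$, label the $+1$ entries by $0$ and all other elements by $1$. In $B_g$, label $u$ elements by $g$ and the other $s-u$ by $g+1$. Every label then occurs $u+(s-u)=s$ times in $\hat J\cup B$. These $2m$ applications give $\|A(S\cap E_0)\|_\infty\le qV$.

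Next, for each $g\in[q-1]$, let $a=\mathbf 1_{B_g}-\mathbf 1_{E_0}$. Label $B_g$ by $0$ and $E_0$ by $1$. Give the remaining $q-2$ sets $B_{g'}$ the labels $2,\dots,q-1$, one per set. This yields $|S\cap B_g|\le|S\cap E_0|+qV$. Summing over $g$ gives the bound on $|S|$. □

We can now prove the lower bound.

**Theorem 9.** *Let $\alpha=p/q\in(0,1/2]$, and let $d,V$ be positive integers such that*
$$b=\left\lfloor\frac{d}{2^{18}q^3V^2}\right\rfloor\ge25.$$
*Put $N=q^2V^22^b$. There are a ground set of size $n$ with $N\le n\le7qN$, a choice of $d$ attributes, and a family of split matroids with common $U$ and $k$, such that:*

*(a) every matroid in the family has $\mathrm{OPT}\ge\max\{6n/7,\,3qN\}$;*

*(b) any randomized algorithm that, on each matroid in the family, finds a $V$-balanced independent set with more than $d$ elements makes at least $2^{N/2-1}$ queries.*

*Proof.* Use the construction above with $W=qV$, so that $\eta=q^2V^2$. Since $m<2^{15}b\eta$, the number of attributes in Lemma 8 is at most $2q\cdot2^{17}b\eta\le d$. Repeat one attribute until there are exactly $d$.

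The ground set has size $n=qs+N-k$, where $3N\le s<6N$. Hence $N\le n\le7qN$ and $qs\ge\max\{6n/7,\,3qN\}$.

Consider the family
$$\mathcal F=\{X\subseteq U:\ k-3\eta\le|X|\le k,\ \|G(X)\|_\infty\le W\}.$$
Extend $\mathcal J$ to a maximal subfamily $\mathcal Z\subseteq\mathcal F$ with pairwise distances at least $6\eta$. By Lemma 6(a), these distances exceed $30\eta$.

Set $r_Z=|Z|-6\eta$. These numbers are positive, because two $k$-sets in $\mathcal J$ at distance more than $30\eta$ force $k>15\eta$. For distinct $Z,Z'\in\mathcal Z$,
$$|Z\cap Z'|<\frac{|Z|+|Z'|}{2}-15\eta\le|Z|+|Z'|-k-12\eta=r_Z+r_{Z'}-k,$$
where the middle step uses $|Z|,|Z'|\ge k-3\eta$. Thus (1) holds, and Lemma 2 gives a split matroid $M$ on $E$. Our family is $\{M_J:J\in\mathcal J\}$.

For (a), condition (1) and $r_J\le k$ give $|J\cap Z|\le r_Z$ for all $Z\ne J$. So $\hat J\cup B$ is independent in $M_J$. It has $qs$ elements and is balanced by Lemma 8(a).

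For (b), let $S$ be any $V$-balanced set with $|S|>d$. We claim that $S$ is dependent in $M$. By Lemma 8(b), $\|A(S\cap E_0)\|_\infty\le W$. If $|S\cap E_0|\le2b\eta$, the same lemma gives $|S|\le2qb\eta+q^2V\le d$, a contradiction. So by Lemma 7, the set $X=S\cap U$ has at least $k-3\eta$ elements.

If $|X|>k$, then $S$ is dependent. Otherwise $X\in\mathcal F$. By maximality, $|X\triangle Z|<6\eta$ for some $Z\in\mathcal Z$, and then $|X\cap Z|>|Z|-6\eta=r_Z$. This proves the claim.

A successful output is therefore independent in $M_J$ and dependent in $M$. By Lemma 3, the algorithm makes at least $|\mathcal J|/2\ge2^{N/2-1}$ queries. □

**Corollary 10.** *For every rational $\alpha\in(0,1/2]$ there is a $c>0$ such that the following holds for all integers $d,V$ with $1\le V\le c\sqrt d$. Any randomized algorithm that, for every matroid with $d$ attributes, finds a $V$-balanced independent set of size at least $2^{-cd/V^2}\cdot\mathrm{OPT}$ makes at least*
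$$2^{\,V^2\,2^{cd/V^2}}$$
*queries.*

*Proof.* Take $c=2^{-20}q^{-3}$. In Theorem 9 we then have $b\ge2^{20}$ and $b/2\ge cd/V^2$. On the hard instances,
$$\frac{d}{\mathrm{OPT}}<\frac{2^{18}q^3V^2(b+1)}{3q^3V^22^b}\le2^{-b/2}\le2^{-cd/V^2}.$$
The algorithm must therefore return more than $d$ elements. Finally, $N/2-1\ge V^22^b\ge V^22^{cd/V^2}$. □

An algorithm with no violation is covered by the case $V=1$.

### 4.1 Tightness of the bound

We first compare Corollary 10 with known algorithms at the two ends of the range of $V$. We use the following results.

- Given weights in $\{0,1\}^m$ and a target vector, a basis with exactly that total weight can be found, if one exists, in time $2^{2^{O(m)}}n^{O(1)}$. For a matroid with a given representation over a finite field or the rationals, randomized time $m^{O(m^2)}n^{O(1)}$ suffices [Eisenbrand et al., 2024, Theorem 3].
- Suppose some basis obeys given upper bounds on its intersections with $m$ given sets. Then a basis exceeding each bound by $O(\sqrt m)$ can be found in randomized polynomial time [Bansal and Nagarajan, 2016, Section 1.2 of the arXiv version].

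**Lemma 11.** *For every matroid, a largest balanced independent set can be found in time $2^{2^{O(d)}}n^{O(1)}$. If a representation as above is given, randomized time $d^{O(d^2)}n^{O(1)}$ suffices. Also, for every matroid, an $O(\sqrt d)$-balanced independent set of size at least* OPT *can be found in randomized polynomial time.*

*Proof.* Try every size $s$ with $s\ge2\lceil\alpha s\rceil$. Give each element the weight vector formed by its $d$ RED indicators and a final $1$. Add a parallel copy of each element with weight zero. For each attribute $i$, add $s-2\lceil\alpha s\rceil$ parallel pairs as direct summands. In each pair, one element has weight zero and the other has the $i$th unit vector as its weight.

Now ask for a basis with weight $s-\lceil\alpha s\rceil$ in the first $d$ coordinates and $s$ in the last. The original elements of such a basis form a balanced independent set of size $s$, and every such set arises in this way. The added elements preserve representability. This proves the first two claims.

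For the last claim, truncate the matroid to rank $s$ and bound each of the $2d$ color classes by $\lfloor(1-\alpha)s\rfloor$. Apply the second result for each $s$, and return the largest output that meets its guarantee. □

The remaining question is whether the second exponent should decay like $d/V^2$. For split matroids it does, up to logarithmic factors. The reason is that any large enough set of elements supports a short exchange that preserves all counts, and such exchanges merge clusters.

**Theorem 12.** *Let $1\le V\le\sqrt d$. Given $U$, $k$, and an independence oracle for a split matroid, a $V$-balanced independent set of size at least* OPT *can be found deterministically with $O\big((n+1)^{K+1}\big)$ queries and unrestricted computation, where*
$$K=2^{O(d\log^2(2d)/V^2)}.$$

*Proof.* Let $\phi(e)\in\{0,1\}^{d+1}$ list the RED indicators of $e$ and whether $e\in U$. Put
$$\ell=\max\left\{1,\left\lfloor\frac{V^2}{6\ln(2d)}\right\rfloor\right\},\qquad K=\left\lfloor\ell(\ell+1)^{(d+1)/\ell}\right\rfloor+1.$$
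Since $V^2/(12\ln(2d))\le\ell\le d$, the number $K$ obeys the stated bound.

A *move* replaces a subset $X$ of a set $S$ by a set $Y$ disjoint from $S$, where $1\le|X|=|Y|\le\ell$ and $\phi(X)=\phi(Y)$. Moves need not preserve independence. Give the $j$th element of $E$ weight $2^j$, and call a set *reduced* if no move lowers its weight.

We first count the reduced sets. Let $D\subseteq E$ have $K$ elements. Since
$$\binom K\ell\ge(K/\ell)^\ell>(\ell+1)^{d+1},$$
two distinct $\ell$-subsets of $D$ have the same sum under $\phi$. Removing their common elements gives disjoint sets $X,Y$ of equal size with $\phi(X)=\phi(Y)$. Say $X$ is the heavier one.

No reduced set $S$ can then have $S\cap D=X$. So the reduced sets shatter no $K$-set. By the Sauer–Shelah lemma [Sauer, 1972, Shelah, 1972], their number is at most $\sum_{j<K}\binom nj\le(n+1)^K$.

Let $\Gamma$ be the graph whose vertices are the $V$-balanced sets $S$ with $|S\cap U|\le k$. Two vertices are adjacent if they differ by exchanging one element for another. We claim that a move from a balanced vertex stays in the same component of $\Gamma$.

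If $\ell=1$, the move is itself an edge. Otherwise, pair the elements of $X$ with those of $Y$, respecting membership in $U$, and perform these exchanges in random order. For each attribute, the exchanges alter the RED count by numbers in $[-1,1]$ that sum to zero.

By Hoeffding's inequality for sampling without replacement [Hoeffding, 1963], a given partial sum exceeds $V$ in absolute value with probability at most
$$2e^{-V^2/(2\ell)}\le2(2d)^{-3}.$$
There are at most $d\ell\le d^2$ partial sums. Some order therefore keeps all intermediate sets $V$-balanced, which proves the claim.

Starting from an optimal set and repeatedly lowering the weight, we conclude that its component of $\Gamma$ contains a reduced set. All sets in this component have size OPT.

The algorithm processes every reduced vertex $S$ of $\Gamma$ as follows.

1. If $S$ is independent, record it and go to the next reduced vertex.
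2. Otherwise, find a circuit $C\subseteq S$ with at most $n$ queries. Since $|S\cap U|\le k$, the circuit is an $(r_Z+1)$-subset of some $Z\in\mathcal Z$.
3. Fix $e\in C$ and query $C-e+f$ for every $f\in U\setminus C$. By Lemma 2(a), this set is dependent exactly when $f\in Z$. This determines $Z$, and $r_Z=|C|-1$.
4. Without further queries, search the component of $S$ for a set meeting $Z$ in exactly $r_Z$ elements. If one exists, record it. It is independent by Lemma 2(a).

Finally, the algorithm returns the largest recorded set.

Suppose the component of $S$ contains an optimal set $O$, and $S$ is dependent. Then $|S\cap Z|>r_Z\ge|O\cap Z|$. Along a path from $S$ to $O$, the intersection with $Z$ changes in size by at most one per step, so Step 4 succeeds. A set of size OPT is therefore recorded. Each reduced vertex costs $O(n)$ queries. □

For fixed $\alpha$, the instances of Theorem 9 have $\log n=O(d)$. For split matroids of that size, the query complexity thus lies between $2^{2^{\Omega(d/V^2)}}$ and $2^{2^{O(d\log^2 d/V^2)}}$.

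## 5 Conclusions

For matroids given by an independence oracle, the doubly exponential cost of balancing $d$ binary attributes persists under constant-factor approximation, any fixed nontrivial rational slack, and additive violation $d^{1/2-\epsilon}$. A violation of order $\sqrt d$ is both necessary and sufficient for a constant-factor approximation in randomized polynomial time. We have made no attempt to optimize the constants.

We leave open whether Theorem 12 extends to all matroids, and whether its query bound can also be achieved as a running time.
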